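# Branch-and-Cut Limits for the Radius Formulation of Uncapacitated Single Allocation p-Hub Center Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

None of the facets found by Jütte, Gavriliouk, and Hamacher for the radius formulation of the uncapacitated single allocation $p$-hub center problem (USApHCP) contains the objective variable $z$. We determine how much can be gained from all facets of this kind, known or not. Suppose that every valid inequality without $z$ is added and that we branch on single allocation variables. For a fixed discount factor $\alpha\in(0,1]$ and $n\to\infty$ nodes, the worst-case ratio between the optimum and the best bound proved by a tree with $s$ leaves tends to $2/\alpha$ for $s\le cn^2$, to $\min\{3/2,\,4/(2+\alpha)\}$ for $n^2\le s\le cn^4$, to $4/3$ for $n^4\le s\le 2^{cn}$, and to $1$ for $s\ge4^n$. Here $c>0$ is an absolute constant.

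The lower bounds need no complexity assumption. The barrier at $4/3$ persists if we also add inequalities with $z$, each derived from the routes of a small constant fraction of the nodes. For branching on general disjunctions it persists up to $2^{n^{1/40}}$ leaves. With only the facet classes of Jütte et al., a ratio below $2-\alpha/2$ can require exponentially many variable branchings.

**Keywords:** hub location, polyhedral analysis, branch-and-cut, lower bounds

## 1 Introduction

Polyhedral studies of hub location models are meant to supply cutting planes for branch-and-cut. Each new class of facets raises the question of how much further classes could achieve. We answer this question, in the worst case, for the facets of the hub center polyhedron that involve only allocations and radii.

In the *uncapacitated single allocation $p$-hub center problem* (USApHCP), $p$ nodes are made *hubs* and each remaining node, a *spoke*, is attached to one of them. Traffic between two nodes passes through their hubs, at a discount on the inter-hub link. The most expensive route is to be made as cheap as possible.

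The problem goes back to Campbell 1994. Kara and Tansel 2000 gave a linear formulation, and Ernst et al. 2009 introduced the smaller *radius formulation*. Jütte, Gavriliouk, and Hamacher 2007 analyzed its polyhedron and found three non-elementary classes, the spoke-concentration, focus-element and increasing-distances facets. For an undiscounted variant, Chen et al. 2016 gave a $5/3$-approximation and showed that ratios below $4/3$ are NP-hard. Such hardness results do not settle our question, since the cuts we admit already decide NP-hard covering problems. Unconditional lower bounds on tree size are known for other integer programs (see Dey, Dubey, and Molinaro 2023 or Gläser and Pfetsch 2024). We are not aware of any for the radius formulation.

Let $V=\{1,\dots,n\}$, let $d$ be a metric on $V$, and let $p\in\{2,\dots,n-2\}$ and $\alpha\in(0,1]$. Write $e_k=\max_j d_{jk}$ and $D=\max_k e_k$, and let $M\ge\max_{k,m}(e_k+e_m+\alpha d_{km})$. The variable $X_{ik}$ indicates that node $i$ is allocated to hub $k$, and $r_k$ is the radius of $k$. The radius formulation is

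$$
\begin{aligned}
\min\ z\quad\text{s.t.}\qquad z&\ge r_k+r_m+\alpha d_{km} &&\forall\,k,m &&(1)\\
r_k&\ge d_{ik}X_{ik} &&\forall\,i,k &&(2)\\
r_k&\le MX_{kk} &&\forall\,k &&(3)\\
\textstyle\sum_k X_{ik}&=1 &&\forall\,i &&(4)\\
X_{ik}&\le X_{kk} &&\forall\,i,k &&(5)\\
\textstyle\sum_k X_{kk}&=p && &&(6)\\
r_k&\ge0 &&\forall\,k &&(7)\\
X_{ik}&\in\{0,1\} &&\forall\,i,k. &&(8)
\end{aligned}
$$

Constraints (1) include the case $k=m$. We call $X$ a *solution* if it satisfies (4)–(6) and (8). Its radii are $\rho_k=\max_i d_{ik}X_{ik}$, and its *cost* is $\max_{k,m}(\rho_k+\rho_m+\alpha d_{km})$. The least cost is denoted by $\mathrm{OPT}$. An *arc* is a pair $(i,k)$ with $i\ne k$; it has tail $i$ and head $k$, and it is *used* if $X_{ik}=1$.

Section 2 defines the relaxations and states the trade-off between tree size and bound. Section 3 constructs the trees. Sections 4 and 5 prove the matching lower bounds, and section 5 extends the last of them to stronger cuts and disjunctions. Section 6 shows how far the known facet classes fall short of this trade-off.

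## 2 Relaxations and their bounds

**Definition 2.1** *i) For $T\subseteq V$, let $\mathcal X_T$ be the set of points $(X,r,z)$ that satisfy (2)–(8), and that satisfy (1) for every pair $k,m$ such that $k\in T$ or $X_{ik}=1$ for some $i\in T$.*

*ii) An inequality has order $t$ if it is valid for $\mathcal X_T$ for some $T$ with $|T|\le t$. The set of real points satisfying (1) and all inequalities of order $t$ is denoted by $\mathcal K_t$.*

The inequalities of order $0$ are exactly the valid inequalities of USApHCP without $z$. They include (2)–(7), all facets of Jütte et al., and all facets of the $p$-facility location polytope, which is the convex hull of the solutions. Order $1$ includes (1) and the Kara–Tansel constraints $z\ge\sum_k(d_{ik}+\alpha d_{km})X_{ik}+d_{jm}X_{jm}$. Every valid inequality has order $n$.

**Definition 2.2** *i) A tree recursively divides subproblems by fixing one variable $X_{ik}$, possibly with $i=k$, to $0$ or to $1$. Its size is its number of leaves.*

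*ii) The value of a leaf over a relaxation $\mathcal K$ is the minimum of $z$ over the points of $\mathcal K$ that obey its branching decisions, or $+\infty$ if there are none. The bound of a tree is its least leaf value. The largest bound of a tree of size at most $s$ is denoted by $\beta(\mathcal K,s)$.*

*iii) The gap $\gamma_\alpha(n,s)$ is the supremum of $\mathrm{OPT}/\beta(\mathcal K_0,s)$ over all instances with $n$ nodes, any $p$, and discount factor $\alpha$.*

The fixings of a subproblem define a face of $\mathrm{conv}(\mathcal X_\emptyset)$. Hence cuts without $z$ that are valid only for that subproblem are already implied. Eliminating a variable by probing or by comparison with an incumbent counts as a branching.

**Theorem 2.3 (Size versus gap)** *There is an absolute constant $c>0$ such that, for every $\alpha\in(0,1]$ and $s=s(n)$,*

$$
\lim_{n\to\infty}\gamma_\alpha(n,s)=
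\begin{cases}
2/\alpha & \text{if } 1\le s\le cn^2,\\[2pt]
g(\alpha):=\min\{\frac32,\frac4{2+\alpha}\} & \text{if } n^2\le s\le cn^4,\\[2pt]
4/3 & \text{if } n^4\le s\le 2^{cn},\\[2pt]
1 & \text{if } s\ge 4^n.
\end{cases}
$$

**Proof:** The upper bounds follow from proposition 2.4 and theorem 3.1. The first two lower bounds follow from theorem 4.1. The third follows from theorem 5.4 with $p=\lfloor n/3\rfloor$, since then $\binom np\ge3^p$. The fourth is trivial. $\square$

We begin with an observation that holds for every instance. At the root, all inequalities without $z$ together improve the trivial bound $\alpha D$ by at most $2D/n$.

**Proposition 2.4** *We have $\mathrm{OPT}\le2e_k$ for all $k$, and $\alpha D\le\beta(\mathcal K_0,s)\le\alpha D+2Ds/n$.*

**Proof:** For each $k$, take a solution that allocates all spokes to $k$. Its only positive radius is $\rho_k\le e_k$. Since $D\le 2e_k$, its cost is at most $2e_k$.

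The lower bound on $\beta$ follows from (1) and (7). For the upper bound, note that some leaf contains at least $n/s$ of these $n$ solutions. Their average has $r_k\le Ds/n$ for all $k$, so it satisfies (1) with $z=\alpha D+2Ds/n$. $\square$

## 3 Construction of trees

A set $F$ of arcs is *unavoidable* if every solution uses an arc of $F$. In that case $\sum_{(i,k)\in F}X_{ik}\ge1$ has order $0$. To *probe* $F$ means to branch on its variables one after another, always continuing in the $0$-child. If $F$ is unavoidable, the last $0$-child is infeasible. In the $1$-child of $(i,k)$, constraints (1), (2) and (7) give

$$r_k\ge d_{ik},\qquad z\ge2d_{ik},\qquad z\ge d_{ik}+\alpha e_k.\tag{9}$$

**Theorem 3.1** *For every instance,*

*(i) $\mathrm{OPT}\le g(\alpha)\,\beta(\mathcal K_0,n^2)$,*

*(ii) $\mathrm{OPT}\le\frac43\,\beta(\mathcal K_0,n^4)$,*

*(iii) $\mathrm{OPT}=\beta\big(\mathcal K_0,\binom np^2\big)$.*

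**Remark 3.2** Parts (i) and (ii) need only cuts from the $p$-facility location polytope, and (iii) needs none. Thus, facets with radius variables do not affect the limits in theorem 2.3. Parts (i) and (ii) are existence statements: we do not claim that their cuts can be found or verified efficiently. Distinguishing cases by the largest radius is a familiar device in approximation algorithms (see Chen et al. 2016).

**Proof:**

(i) Let $\theta=\mathrm{OPT}/g(\alpha)$. If $\alpha D\ge\theta$, the root suffices. Otherwise, probe

$$F=\{(i,k):2d_{ik}\ge\theta\ \text{ or }\ d_{ik}+\alpha e_k\ge\theta\}.$$

There are at most $n(n-1)+1\le n^2$ leaves, and by (9) all $1$-children have value at least $\theta$. It remains to show that $F$ is unavoidable.

A solution avoiding $F$ has $2\rho_k<\theta$ and $\rho_k+\alpha e_k<\theta$ for all $k$; for $\rho_k=0$ this uses $\alpha D<\theta$. Let $\rho_h$ be its largest radius. Then

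$$\mathrm{OPT}<\theta+\rho_h<\tfrac32\theta .$$

By proposition 2.4, also $\frac\alpha2\mathrm{OPT}\le\alpha e_h<\theta-\rho_h$. Adding this to $\mathrm{OPT}<\theta+\rho_h$ gives $\mathrm{OPT}<4\theta/(2+\alpha)$. Hence $\mathrm{OPT}<g(\alpha)\theta$, a contradiction.

(ii) Let $\theta=\frac34\mathrm{OPT}$, and assume again that $\alpha D<\theta$. Probe

$$F=\{(i,k):d_{ik}\ge\theta/3\ \text{ or }\ d_{ik}+\alpha e_k\ge\theta\}.$$

A solution avoiding $F$ would cost less than $\theta+\theta/3=\mathrm{OPT}$, so $F$ is unavoidable.

Consider the $1$-child of an arc $(j,h)$. If $d_{jh}+\alpha e_h\ge\theta$, its value is at least $\theta$. Otherwise $r_h\ge d_{jh}\ge\theta/3$ and $\alpha e_h<2\theta/3$. In this child, probe

$$F_h=\{(i,k):d_{ik}+\alpha d_{kh}\ge2\theta/3\}.$$

Each new $1$-child has $z\ge r_h+r_k+\alpha d_{kh}\ge\theta$. A solution avoiding $F_h$ has $\rho_k+\alpha d_{kh}<2\theta/3$ for all $k$, so by the triangle inequality it would cost less than $4\theta/3$. Hence $F_h$ is unavoidable. The size is at most $n(n-1)n^2+1\le n^4$.

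(iii) Branch on the variables $X_{kk}$ until the hub set is determined. This gives $\binom np$ subproblems. In each of them, process the hubs in turn, maintaining a set $U$ that initially consists of all spokes.

For hub $k$, probe the arcs $(i,k)$, $i\in U$, in order of non-increasing length. In the $1$-child of $(i,k)$, assign $i$ and all later nodes of $U$ provisionally to $k$, and remove them from $U$. In the last $0$-child, leave $U$ unchanged. In all of these children, continue with the next hub.

If a node remains in $U$ at the end, its arcs to all hubs are fixed to $0$, and the leaf is infeasible. Otherwise, the provisional assignment is a solution with $\rho_k\le r_k$ for all $k$ at every point of the leaf. Thus, the leaf has value at least $\mathrm{OPT}$.

For a given hub set, a leaf is determined by the numbers of nodes removed at the $p$ hubs. These are non-negative integers with sum at most $n-p$, so there are $\binom np$ possibilities. $\square$

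## 4 The quadratic and quartic thresholds

For $\kappa\in\{1,2\}$, divide $V$ as evenly as possible into $\kappa$ *clusters*, and let $p=n-\kappa\lceil n/3\rceil$. Distinct nodes of one cluster have distance $1$. For $\kappa=2$, nodes of different clusters have distance

$$D=\max\{1/\alpha,\ 2/(2-\alpha)\}.$$

**Theorem 4.1 (Cluster instances)** *Let $n\ge1000$ and $s<(n/200)^{2\kappa}$.*

*(i) For $\kappa=1$, we have $\mathrm{OPT}\ge2$ and $\beta(\mathcal K_0,s)\le\alpha+8/n$.*

*(ii) For $\kappa=2$, we have $\mathrm{OPT}\ge2+\alpha D$ and $\beta(\mathcal K_0,s)\le1+\alpha D+4/n$. Moreover, $(2+\alpha D)/(1+\alpha D)=g(\alpha)$.*

**Remark 4.2** Here and below, we descend through a given tree and choose children according to their sizes. This is the idea of the Prover–Delayer games of Pudlák and Impagliazzo 2000, in the asymmetric form of Beyersdorff, Galesi, and Lauria 2010.

**Proof:**

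*Optimal value:* Every solution has a radius of at least $1$, so $\mathrm{OPT}\ge2$. Let $\kappa=2$. A solution using an arc between the clusters costs at least $2D\ge2+\alpha D$. Any other solution has a hub of radius $1$ in each cluster, because there are more spokes than nodes in one cluster. Its cost is therefore at least $2+\alpha D$ as well. The stated ratio follows from $\alpha D=\max\{1,2\alpha/(2-\alpha)\}$.

*Choice of a leaf:* Put $a=n/200$. During the descent we maintain a set $H$ of hubs, a set $S$ of spokes, a set $Z$ of forbidden arcs and a set $E$ of required arcs. All four are initially empty. A solution *conforms* if it respects these sets and allocates within clusters.

The following variables are *settled*, and all conforming solutions agree on them:

- $X_{ii}$ for $i\in H\cup S$;
- $X_{ik}$ for $i\ne k$, if $i$ and $k$ lie in different clusters, or $(i,k)\in Z$, or $i\in H$, or $k\in S$, or $i$ is the tail of an arc of $E$.

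At a settled variable we follow the implied value. At any other variable there are two possible answers.

- The *active* answer for $X_{ii}$ is $0$, and $i$ enters $S$. For an arc $(i,k)$ it is $1$; the arc enters $E$, $i$ enters $S$ and $k$ enters $H$.
- The *passive* answer for $X_{ii}$ is $1$, and $i$ enters $H$. For an arc $(i,k)$ it is $0$, and the arc enters $Z$. If $i\notin S$ is now the tail of at least $a$ arcs of $Z$, then $i$ also enters $H$.

These rules keep $H\cap S$ and $E\cap Z$ empty, and conforming solutions obey all decisions made so far.

Let $w=|S|+|E|$. The active answer would raise $w$ by $\delta\in\{1,2\}$, where $\delta=2$ exactly for an arc whose tail is not in $S$. We give the active answer if and only if its subtree has fewer than $a^{2\kappa-w-\delta}$ leaves.

The current subtree then always has fewer than $a^{2\kappa-w}$ leaves, so $w\le2\kappa-1$. Since $|E|\le|S|$, we obtain $|S|\le3$ and $|E|\le\kappa-1$.

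A passive answer discards at least $a^{2\kappa-w-\delta}$ leaves. For each $w$ and $\delta$, this happens fewer than $a^\delta$ times. Altogether there are at most $4a$ passive answers with $\delta=1$ and at most $4a^2$ with $\delta=2$. At the leaf, therefore,

$$|Z|\le5a^2,\qquad |H|\le4a+4a^2/a+1\le9a.$$

Each $i\in S$ is the tail of at most $5a$ arcs of $Z$: fewer than $a$ when it entered $S$, and at most $4a$ afterwards.

*Value of the leaf:* Call $k\notin H\cup S$ *good* if it is the head of at most $a$ arcs of $Z$, none of which has its tail in $S$. At most $9a+3+5a+15a\le30a$ nodes are not good. So each cluster contains at least $n/4$ good nodes.

In each cluster $C$, choose a good node $k$ uniformly at random. Allocate each node of $S\cap C$ along its arc in $E$ if it has one, and to $k$ otherwise. Allocate further nodes $i\in C\setminus(H\cup S\cup\{k\})$ with $(i,k)\notin Z$ to $k$ until $C$ has $\lceil n/3\rceil$ spokes. This is possible, since there are at least $|C|-11a\ge\lceil n/3\rceil$ such nodes. Make all other nodes hubs.

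The resulting solution conforms. The expectation of $(X,\rho)$ thus obeys the branching decisions and all inequalities of order $0$. Every expected radius is at most $4/n$, except that the head of an arc in $E$ has radius $1$. Hence (1) holds with the stated values of $z$. For $k=m$ in case (ii), note that $2\le1+\alpha D$. $\square$

## 5 The barrier at 4/3

We now construct instances whose difficulty lies in constraints (1). Let $G$ be a graph with vertex set $W$, $|W|=N$, and stability number $\sigma$. Let $q\le N$ and $L$ be positive integers with

$$L(q-\sigma)>N.\tag{10}$$

For each $v\in W$ we create a *gadget* of $L+1$ *sites*, namely a *center* $v$ and $L$ *satellites*. Any number of *isolated* sites may be added. If there are $n_0$ sites in total, we set $p=n_0-qL$.

Join each satellite to its center by a link of length $1$. Join two centers by a link of length $1/\alpha$ if they are **not** adjacent in $G$. The distance of two sites is the minimum of $2/\alpha$ and their shortest path distance. In particular, centers that are adjacent in $G$ have distance $2/\alpha$.

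Each site holds at least one node. Distinct nodes at the same site have distance $\eta\in(0,1]$. If every site holds exactly one node, we put $\eta=0$. This defines a metric.

**Lemma 5.1** $\mathrm{OPT}\ge4$.

**Proof:** A solution of cost below $4$ uses only arcs of length below $2$. At least $n_0-p=qL$ sites contain no hub, and none of these can be isolated. If a satellite of $v$ contains no hub, its nodes must be allocated to the center $v$, which then holds a hub of radius at least $1$. The centers holding such a hub form a stable set, since $1+1+\alpha\cdot2/\alpha=4$. Hence $qL\le N+L\sigma$, contradicting (10). $\square$

Choose a *representative* node at each site. For $u\in[0,1]^W$ with $\sum_vu_v=q$, define a point $\varphi(u)=(X,r,z)$ as follows.

- A node at a center or an isolated site is allocated to the representative of its site.
- A node at a satellite of $v$ is allocated with value $u_v$ to the representative of $v$, and with value $1-u_v$ to that of its own site.
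- The radius of a representative is $u_v+\eta$ at center $v$, $\eta(1-u_v)$ at a satellite of $v$, and $\eta$ at an isolated site. All other radii are $0$.
- $z=3+2\eta$.

The map $\varphi$ is affine. For $U\subseteq W$, let $P_U$ be the convex hull of all $u\in\{0,1\}^W$ such that $\sum_vu_v=q$ and $u_v+u_w\le1$ for every edge $vw$ of $G$ with $v\in U$.

**Lemma 5.2** *Let $t\ge1$. If $u\in P_U$ for all $U$ with $|U|\le t$, then $\varphi(u)\in\mathcal K_t$.*

**Proof:** For the representatives of two adjacent centers $v,w$, constraint (1) at $\varphi(u)$ is equivalent to $u_v+u_w\le1$. All other constraints (1) hold automatically. Their right-hand side is at most $2(1+\eta)+1$ for representatives of equal or non-adjacent centers, and at most $(1+\eta)+\eta+2$ in the remaining cases. Since $t\ge1$, the point $\varphi(u)$ satisfies (1).

Given $T\subseteq V$ with $|T|\le t$, let $U$ consist of the vertices whose gadgets contain a node of $T$. For a binary point $u'$ of $P_U$, the point $\varphi(u')$ satisfies (2)–(8). If the representative of a center $v$ belongs to $T$ or serves a node of $T$, then $v\in U$. Thus $\varphi(u')\in\mathcal X_T$, and so $\varphi(u)\in\mathrm{conv}(\mathcal X_T)$. $\square$

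### Branching on variables

The next lemma is a bounded-degree version of a construction of Erdős 1962. The use of such graphs against local inequalities is due to Arora et al. 2006.

**Lemma 5.3** *Let $\Delta=4000$ and $\delta_0=10^{-12}$. For all large $N$ there is a graph with $N$ vertices, maximum degree at most $\Delta$ and $\sigma\le N/10$, in which every subgraph with at most $\delta_0N$ vertices is $3$-colorable.*

**Proof:** Take a random graph on $m=2N$ vertices with edge probability $1000/m$. With probability tending to $1$, it has at most $1000m$ edges. The expected number of stable sets of size $\lceil m/20\rceil$ is at most $2^me^{-5m/4+25}$, which tends to $0$. For $j\le\delta_0m$, the expected number of $j$-sets spanning at least $3j/2$ edges is at most

$$\Big(\frac{em}j\Big)^j\Big(\frac{1000j}m\Big)^{3j/2}\le\Big(10^5\sqrt{j/m}\Big)^j\le10^{-j}.$$

These bounds sum to at most $1/9$. Hence some graph has at most $1000m$ edges and no set of either kind.

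At least $N$ of its vertices have degree at most $\Delta$; keep $N$ of these. Every non-empty subgraph with at most $\delta_0N$ vertices has a vertex of degree at most $2$, so it is $3$-colorable by induction. $\square$

**Theorem 5.4 (Exponential barrier)** *There are absolute constants $c>0$ and $p_0$ with the following property. For all $\alpha\in(0,1]$, $\varepsilon>0$, $p\ge p_0$ and $n\ge3p$, some instance with these parameters has $\mathrm{OPT}\ge4$ and*

$$\beta(\mathcal K_t,s)\le3+\varepsilon\qquad\text{for all } t\le cp \text{ and } s\le\binom np^{c}.$$

**Remark 5.5** In this range of $p$, size $n^4$ always suffices for the ratio $4/3$. Every smaller ratio requires size $\binom np^{\Theta(1)}$ in the worst case, as does the exact solution in theorem 3.1(iii).

**Proof:** Let $c=\delta_0/(104(\Delta+1))$, and let $p_0$ be sufficiently large. We may assume $t\ge1$.

*The instance:* Take $G$ from lemma 5.3 with $N=\lfloor p/12\rfloor\ge p/13$. Put $q=\lceil N/5\rceil$ and $L=11$, so that (10) holds. Add isolated sites until $n_0=p+11q$, which is at most $5p/4$. Place at least $K=\lfloor4n/(5p)\rfloor\ge2$ nodes at every site, and let $\eta=\min\{1,\varepsilon/2\}$. Then

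$$\binom np\le(en/p)^p\le K^{4p}\qquad\text{and}\qquad 8cp(\Delta+1)\le\delta_0N.\tag{11}$$

By lemma 5.1, $\mathrm{OPT}\ge4$.

*Choice of a leaf:* Fix the representatives of the isolated sites. All gadgets are initially *open*. To *close* the gadget of $v$ means to fix $u_v\in\{0,1\}$ and the representatives of its sites. Some nodes will be *banned*, and banned nodes never become representatives. Whenever a gadget is closed with $u_v=1$, all its open neighbors in $G$ are closed with value $0$.

The entry $X_{ik}$ of $\varphi(u)$ depends only on the choices in the gadget or isolated site of $k$. It is $0$ unless $k$ is a representative. Put $\lambda=K^{-1/2}$. When the tree branches on $X_{ik}$, apply the first of the following rules that fits.

1. If $k$ is not in an open gadget, follow the value already determined.
2. If no way of closing its gadget gives $X_{ik}=1$, enter the $0$-child.
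3. If the $1$-child has at most a fraction $\lambda$ of the current leaves, enter it and close the gadget so that $X_{ik}=1$.
4. Otherwise, enter the $0$-child and ban $k$. If the gadget now has $K-1$ banned nodes, close it with value $0$.

Every site retains an unbanned node, so closing is always possible. Rule 3 multiplies the number of leaves by at most $\lambda$. So do $K-1$ applications of rule 4, because

$$(1-\lambda)^{K-1}\le\frac1{1+(K-1)\lambda}\le\frac1{K\lambda}=\lambda.$$

If $f$ gadgets are closed directly by these rules, then $K^{f/2}\le s\le K^{4cp}$. By (11), at most $(\Delta+1)f\le N/10$ gadgets are closed in total.

*Value of the leaf:* Let $O$ be the set of open vertices and $A$ the set of vertices closed with value $1$. The set $A$ is stable and has no neighbor in $O$. Choose unbanned representatives in the open gadgets, and set

$$u_v=\mu:=\frac{q-|A|}{|O|}\in[0,\tfrac13]\qquad\text{for } v\in O.$$

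The point $\varphi(u)$ obeys all branching decisions. For rule 2, note that an entry vanishing at $u_v=0$ and at $u_v=1$ vanishes in between. By lemma 5.2, it remains to show that $u\in P_U$ whenever $|U|\le t$.

Let $U'$ consist of the open vertices that lie in $U$ or have a neighbor in $U$. By (11), $|U'|\le\delta_0N$, so $U'$ can be divided into three stable sets. Let $J$ be each of them with probability $\mu$, and empty with probability $1-3\mu$. Then let $J'$ be a uniformly random subset of $O\setminus U'$ of size $q-|A|-|J|$. This size lies between $0$ and $q$, whereas $|O\setminus U'|\ge0.8N$.

The set $A\cup J\cup J'$ has $q$ elements. An edge meeting $U$ has no end in $J'$, and $A\cup J$ is stable. So the incidence vector of this set lies in $P_U$. Each vertex of $U'$ is chosen with probability $\mu$, and each vertex of $O\setminus U'$ with probability

$$\frac{q-|A|-\mu|U'|}{|O|-|U'|}=\mu.$$

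The expected incidence vector is therefore $u$. Thus, the leaf has value at most $3+2\eta\le3+\varepsilon$. $\square$

### Branching on general disjunctions

A *split tree* may branch on any disjunction $\pi^\top X\le\pi_0$ or $\pi^\top X\ge\pi_0+1$ with integer data. A split tree *refutes* a linear system if all its leaves are infeasible. We use two published results on monotone real circuits, whose gates are non-decreasing real functions of two arguments.

**Proposition 5.6**

*(i) (Gläser and Pfetsch 2024, Theorem 4 of the arXiv version.) Consider a system $A_1x+C_1w\le b_1$, $A_2y+C_2w\le b_2$ in $\nu$ binary variables, with integer data, $C_1\ge0$ and $C_2\le0$. Suppose that a split tree of size $s$ refutes its linear relaxation. Then a monotone real circuit of size $2^{O(\log\nu\,\log(\nu s))}$ separates the binary $w$ for which the first system has a binary solution from those for which the second has one.*

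*(ii) (Pudlák 1997.) Let $\ell=\lfloor\frac18(m/\log m)^{2/3}\rfloor$. A monotone real circuit separating the $(\ell-1)$-colorable graphs on $m$ vertices from those with an $\ell$-clique has size $2^{\Omega((m/\log m)^{1/3})}$.*

**Theorem 5.7 (General disjunctions)** *For every $\alpha\in(0,1]$ and infinitely many $n$, there is an instance with $\mathrm{OPT}\ge4$ and the following property. For $t\le n^{1/40}$, every split tree of size at most $2^{n^{1/40}}$ has bound at most $3$ over $\mathcal K_t$.*

**Proof:**

*The instance:* Let $m$ be large, let $\ell$ be as above, and write $[m]=\{1,\dots,m\}$. The vertices of $G$ form groups of three types:

(a) for each pair $e\subseteq[m]$, two vertices $e^+$ and $e^-$;

(b) for each pair $e\subseteq[m]$, all maps $e\to[\ell-1]$;

(c) for each pair $f\subseteq[\ell]$, all injective maps $f\to[m]$.

Vertices of the same group are adjacent. Two maps of the same type are adjacent if they disagree on a common argument. Finally, $e^+$ is adjacent to the constant maps of type (b) on $e$, and $e^-$ to the maps of type (c) with image $e$.

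Let $q$ be the number of groups. Let $\Sigma$ be the system consisting of $u\in[0,1]^W$, the edge inequalities of $G$, and the equations saying that each group sums to $1$. Substitute $u_{e^+}=w_e$ and $u_{e^-}=1-w_e$. Then $\Sigma$ has the form in proposition 5.6(i), with $x$ the variables of type (b) and $y$ those of type (c).

Regard a binary $w$ as a graph on $[m]$. The first system has a binary solution exactly if $w$ is $(\ell-1)$-colorable, and the second exactly if $w$ has an $\ell$-clique. No graph has both properties, so $\sigma\le q-1$.

Take $L=N+1$, no isolated sites, and one node per site. Then (10) holds, $\mathrm{OPT}\ge4$, $\eta=0$, and $n=N(N+2)\le m^9$.

*From a bound to a refutation:* We may assume $t\ge1$. Suppose that a split tree of size $s$ has bound greater than $3$. The map $\varphi$ has integer coefficients, so substitution gives a split tree in the variables of $\Sigma$.

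By lemma 5.2, the polytope of $\Sigma$ at any leaf is disjoint from $\bigcap_{|U|\le t}P_U$. Describe each $P_U$ by finitely many integer inequalities. By Helly's theorem, at most $N+1$ of these inequalities already make the leaf infeasible.

Introduce them one at a time. For an inequality $\pi^\top u\le\pi_0$ of $P_U$, branch on $\pi^\top u\le\pi_0$ or $\pi^\top u\ge\pi_0+1$, and continue in the first child. In the second child, branch on all $u_v$ with $v\in U$.

Once these variables are fixed, each edge inequality at $U$ is violated, is redundant, or fixes another variable to $0$. The points that remain thus lie in a face of the integral polytope $\{u\in[0,1]^W:\sum_vu_v=q\}$ that is contained in $P_U$. None of them satisfies $\pi^\top u\ge\pi_0+1$.

We obtain a refutation of $\Sigma$ of size at most $s\big((N+1)2^t+1\big)$. Proposition 5.6 gives

$$(m/\log m)^{1/3}=O\big(\log m\,(\log s+t+\log m)\big).$$

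For large $m$, this implies $\log_2s+t\ge m^{1/4}>2n^{1/40}$. $\square$

## 6 The known facet classes

Finally, we compare $\mathcal K_0$ with the relaxation of Jütte, Gavriliouk, and Hamacher 2007. Their spoke-concentration, focus-element and increasing-distances facets have the forms

$$(n-p)X_{kk}\ge\sum_{i\ne k}X_{ik},\tag{12}$$

$$\sum_{i\in A}X_{ii}\ge\sum_{j\notin A}X_{ja}+\sum_{i\in A\setminus(A^*\cup\{a\})}X_{ai}+\sum_{k\in A^*}X_{b_kk},\tag{13}$$

$$r_k\ge\sum_{j=1}^{\ell}(d_{a_jk}-d_{a_{j-1}k})X_{a_jk}.\tag{14}$$

In (13), $|A|=n-p$, $a\in A$, $A^*\subseteq A\setminus\{a\}$, and the $b_k$ are distinct nodes outside $A$. In (14), the nodes $a_0=k,a_1,\dots,a_\ell$ have non-decreasing distances from $k$. Let $\mathcal K_J$ be the linear relaxation of (1)–(8) together with all these inequalities.

**Theorem 6.1 (Gap of the known classes)** *For every $\alpha\in(0,1]$ and $n=12N$ with $N\ge25$, there is an instance with*

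$$\mathrm{OPT}\ge\Big(2-\frac\alpha2\Big)\,\beta\big(\mathcal K_J,2^{n/120}\big).$$

**Remark 6.2** We have $2-\alpha/2\ge3/2>4/3$. So further facets without $z$ do improve the worst-case gap of polynomial-size trees, for every $\alpha\in(0,1]$. By theorem 2.3, the improvement ends exactly at $4/3$.

**Proof:** Take $N$ blocks, each with six *ports* and six *terminals*. Within a block, join all pairs of ports, and join terminal $j$ to the five ports other than port $j$. These links have length $1$. Join ports of different blocks by links of length $B=2/(2-\alpha)$. Let $d$ be the shortest path metric, and let $p=\lfloor1.4N\rfloor$.

*Optimal value:* A solution allocating a terminal outside its block costs at least $2(1+B)=4+\alpha B$. In any other solution, every block contains a hub. Since $p\le2N-2$, two blocks contain only one. Each of these two hubs serves all six terminals of its block and has radius at least $2$. Hence $\mathrm{OPT}\ge4+\alpha B$.

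*Choice of a leaf:* A *pattern* for a block makes two ports hubs and allocates the other ten nodes to them along links of length $1$. Any two ports are the hubs of some pattern. A variable is *relevant* if it is $X_{kk}$ for a port $k$, or belongs to an arc of length $1$ whose head is a port. Each relevant variable takes both values among the patterns of its block.

During the descent, set irrelevant variables to $0$. At a relevant variable whose block already has a pattern, follow that pattern. Otherwise, enter a child with at most half of the current leaves and fix a pattern that agrees with it. At the leaf, the number $f$ of blocks with a pattern is at most $n/120=N/10$.

Call the other blocks *open*, and put

$$y=\frac{p-2f}{6(N-f)}\in\Big[\frac15,\frac14\Big].$$

In an open block, allocate each port with value $y$ to itself and with value $(1-y)/5$ to each other port. Allocate each terminal with value $1/5$ to each of its five neighbors. Set $r_k=X_{kk}$ for all nodes, and $z=2+\alpha B$.

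*Validity:* The branching decisions and (2)–(7) hold by construction. The right-hand side of (1) is at most $2+\alpha B$ for two ports, $1+\alpha(1+B)$ for a port and a terminal, and $\alpha(2+B)$ for two terminals. So (1) holds.

Inequality (12) holds because at most $11\le n-p$ terms on its right are positive, each being at most $X_{kk}$. In (14), only nodes within distance $1$ of $k$ contribute. Their coefficients sum to at most $1$, so the right-hand side is at most $X_{kk}=r_k$.

For (13) and $j\notin A$, put $\xi_j=1-X_{jj}-X_{ja}$, and subtract also $X_{jk}$ if $j=b_k$. By (4), $\xi_j\ge0$. By (6) and $|V\setminus A|=p$, inequality (13) is equivalent to

$$\sum_{j\notin A}\xi_j\ge\sum_{i\in A\setminus(A^*\cup\{a\})}X_{ai}.$$

The right-hand side is at most $1$. All allocation values in open blocks are at most $1/4$, so their nodes outside $A$ have $\xi_j\ge1/4$. There are at least $p-12f\ge N/5-1\ge4$ such nodes, and (13) follows.

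The leaf therefore has value at most $2+\alpha B$, and $(4+\alpha B)/(2+\alpha B)=2-\alpha/2$. $\square$

We do not know whether $2-\alpha/2$ is the exact gap of $\mathcal K_J$ for polynomial-size trees, or whether the thresholds $n^2$ and $n^4$ remain the same for split trees.
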